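\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rek}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\title{Order Statistics, Dimension and Benford's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a base $B>1$ and draw $N$ independent points from a distribution $\mu$ on $\R$ with no atoms. We compare the digits of the differences between adjacent order statistics with an explicit mixture of shifted exponential laws. The error bound holds for every $N$ and every such $\mu$, singular or not, and is quadratic in the normalized second differences of the quantile function. We also give a necessary and sufficient condition for the differences to obey Benford's Law; Miller and Nigrini had given a sufficient condition for smooth, compactly supported densities. Let $\Delta_B$ be the distance of the exponential distribution from Benford's Law, and let $\dim\mu$ be the mean of the lower local dimension of $\mu$. We prove that almost surely, on logarithmic average over $N$, the differences are asymptotically within $\Delta_B+C_B(1-\dim\mu)$ of Benford's Law. This is sharp in every dimension up to the value of $C_B$, and the average cannot be removed. For log-concave densities the expected digit distribution is within $\Delta_B+C_B/N$ of Benford's Law for all $N\ge2$.
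\end{abstract}

\maketitle

\section{Introduction}

A collection of positive numbers obeys Benford's Law base $B$ when its base $B$ logarithms are uniformly distributed modulo $1$. In base $10$ the leading digit is then $d$ with frequency $\log_{10}(1+1/d)$. The law goes back to Newcomb and Benford \cite{Ben}; see \cite{BH} for its history and theory. The exponential distribution is not Benford, but Engel and Leuenberger \cite{EL} showed that in base $10$ it comes close.

Miller and Nigrini \cite{MN} used this fact to explain why the differences between adjacent values of a sorted sample tend to be nearly Benford, and the observation underlies a test of data integrity \cite{NM}. They cut the line into bins of equal probability. A smooth density $f$ is almost constant on each bin, so the differences there are almost exponential, with a scale that depends on the bin. Their Theorem 1.5 concludes that all the differences together are Benford under four hypotheses: $f$ is compactly supported, it has two bounded derivatives, it is not too small on the bins, and its logarithms on the bins are equidistributed modulo $1$. They knew of no density satisfying the last hypothesis.

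For distributions with a density, the limiting law of the differences is classical. After multiplication by $N$, their empirical distribution tends to the law of $\zeta/f(X)$, where $\zeta$ is standard exponential and $X$ is independent with density $f$. See Blum and Weiss \cite{BW} and Pyke \cite{Py}, and see \cite{Ha,BPY} for finer limit theorems. These results depend on the density. Without one the differences need not be exponential; Sakhr and Nieminen \cite{SN} studied this effect for nearest neighbor distances on self-similar sets.

We treat every distribution without atoms. We bound the error in the approximation by exponentials, characterize exact Benford behavior, and show that the excess deviation from Benford's Law is, on average, at most proportional to the deficit in dimension.

The main point is that the error is of \emph{second} order in the local irregularity of the distribution. Approximating one bin at a time gives a first order error. To remove it we continue each bin periodically by reflection, which makes the linear term vanish, and we control the quadratic term by an inequality of Young \cite{Yo}. Periodic continuation by wrapping already appears in \cite[\S2]{MN}; reflection has the advantage that its boundary effects telescope. Summing squares of flatness coefficients over scales is an idea from Jones \cite{Jo}; see \cite{Or} for measures on the line. The principle that a measure of nearly full dimension is nearly uniform at most places and scales is familiar from the entropy methods of Hochman \cite{Ho}.

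\subsection{Definitions}

Throughout, $\mu$ is a Borel probability measure on $\R$ with no atoms. Its distribution function $F$ is continuous, and its quantile function $Q(u)=\inf\{x:F(x)\ge u\}$ is strictly increasing on $(0,1)$. Let $X_1,X_2,\dots$ be independent with law $\mu$, and let $X_{1:N}<\dots<X_{N:N}$ be the first $N\ge 2$ of them in increasing order. The digits of the differences are recorded by the following measures on $\R/\Z$:
\begin{equation}
\nu_N=\frac1{N-1}\sum_{i=1}^{N-1}\delta_{\log_B(X_{i+1:N}-X_{i:N})},\qquad \bar\nu_N=\E\,\nu_N .
\end{equation}
Let $\lambda$ be the uniform measure on $\R/\Z$. For a signed measure $\sigma$ put $\|\sigma\|=\sup_A|\sigma(A)|$, the supremum over arcs, and $\widehat\sigma(m)=\int e^{2\pi imx}d\sigma(x)$. The differences are \emph{Benford base $B$} if $\|\nu_N-\lambda\|\to0$. For probability measures, convergence to $\lambda$ in this norm is the same as weak convergence.

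Let $\eta$ be the law of $\log_B\zeta \bmod 1$, with $\zeta$ standard exponential. It has a continuous density, and
\begin{equation}\label{eq:etahat}
\widehat\eta(m)=\Gamma(1+2\pi im/\log B)\neq0 .
\end{equation}
Set $\Delta_B=\|\eta-\lambda\|\in(0,1)$. The expansion in \cite{EL} and \cite[Theorem 1.1]{MN} gives $\Delta_{10}<0.037$. The rotations of $\eta$ are the \emph{shifted exponential} laws of \cite{MN}. Their mixtures are the convolutions $\eta*\sigma$ with $\sigma$ a probability measure, and each mixture satisfies
\begin{equation}\label{eq:mix}
\|\eta*\sigma-\lambda\|\le\Delta_B .
\end{equation}

\begin{defi}[Bin Length, Imbalance]
For $0<u<u+h<1$, the bin $[Q(u),Q(u+h)]$ has mass $h$. Its length and its imbalance are
\[
L(u,h)=Q(u+h)-Q(u),\qquad a(u,h)=\frac{Q(u+h)-2Q(u+h/2)+Q(u)}{Q(u+h)-Q(u)} .
\]
Note that $|a|<1$. Let $\rho_h$ be the law of $\log_BL(U,h)\bmod1$ for $U$ uniform on $(0,1-h)$, and put
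\[
\eps(h)=\int_0^{1-h}a(u,h)^2\,du .
\]
For $h\ge1$ we set $\rho_h=0$ and $\eps(h)=0$.
\end{defi}

\begin{defi}[Dimension]
Put
\[
d(x)=\min\Big(1,\ \liminf_{r\to0}\frac{\log\mu([x-r,x+r])}{\log r}\Big),\qquad \dim\mu=\int d(x)\,d\mu(x).
\]
When $d$ is constant $\mu$-almost everywhere, this is the Hausdorff dimension of $\mu$.
\end{defi}

Unless stated otherwise, the constants in $O(\cdot)$ and $\ll$, and the positive constants $C_B$ and $c_B$, depend only on $B$.

\subsection{Results for Differences of Order Statistics}

Our first theorem assigns to each bin of mass about $1/N$ the exponential law whose mean is the length of that bin. It bounds the error made by pooling these laws.

\begin{thm}[Shifted Exponential Behavior for Arbitrary Continuous Distributions]\label{thm:approx}
For every $\mu$ without atoms, every $N\ge2$ and every $h\in[\frac1{N+1},\frac1N]$,
\begin{equation}\label{eq:main}
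\|\bar\nu_N-\eta*\rho_h\|\le C_BR(h),\qquad R(h)=h+\sum_{i\in\Z}\omega_i\,\eps(2^ih),
\end{equation}
where $\omega_i=\min(2^{i/3},8^{-i})$. Moreover, almost surely, for all large $N$,
\begin{equation}\label{eq:conc}
\|\nu_N-\bar\nu_N\|\le10\sqrt{(\log N)/N}.
\end{equation}
\end{thm}

By \eqref{eq:conc}, the differences are Benford with probability $0$ or $1$. The next theorem decides which, and replaces the sufficient condition of \cite[Theorem 1.5]{MN}.

\begin{thm}[Criterion for Benford Behavior of All the Differences]\label{thm:crit}
Let $\mu$ have no atoms.
\begin{enumerate}
\item[(i)] The differences are almost surely Benford base $B$ if and only if $\frac1h\int_0^h\rho_y\,dy\to\lambda$ as $h\to0$.
\item[(ii)] If $\eps(h)\to0$ as $h\to0$, this is equivalent to $\rho_h\to\lambda$.
\item[(iii)] If $\mu$ has a density $f$, then $\eps(h)\to0$. Let $\sigma_f$ be the law of $-\log_Bf(X_1)\bmod1$. Almost surely
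\[
\|\nu_N-\eta*\sigma_f*\delta_{-\log_BN}\|\to0,\qquad \|\nu_N-\lambda\|\to\|\eta*\sigma_f-\lambda\|\le\Delta_B .
\]
The last limit is $0$ if and only if $\sigma_f=\lambda$, that is, if and only if $f(X_1)$ is Benford.
\end{enumerate}
\end{thm}

\begin{rek}
The limit law in (iii) is the classical one described above. We include it to connect the general criterion with \cite{MN}. In \S\ref{sec:crit} we give a density satisfying the criterion, and a singular distribution whose differences are Benford in every base. We have not found Theorem \ref{thm:approx}, parts (i) and (ii) of Theorem \ref{thm:crit}, or Theorem \ref{thm:dim} below in the literature.
\end{rek}

Under a tail condition of the type used by Cs\"org\H{o} and R\'ev\'esz \cite{CR}, Theorem \ref{thm:approx} gives an error of order $1/N$.

\begin{cor}\label{cor:rate}
Let $\gamma\ge1$. Suppose that $Q$ is continuously differentiable, $Q'>0$, and $\log Q'$ is locally Lipschitz with $|(\log Q')'(u)|\le\gamma/\min(u,1-u)$ almost everywhere. Then for all $N\ge2$,
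\[
\|\bar\nu_N-\eta*\rho_{1/N}\|\le C_B\gamma/N,\qquad \|\bar\nu_N-\lambda\|\le\Delta_B+C_B\gamma/N .
\]
Every log-concave density satisfies the hypothesis with $\gamma=1$.
\end{cor}

The chief consequence of Theorem \ref{thm:approx} is that the nearly Benford behavior of the differences is governed by dimension.

\begin{thm}[Dimension and the Deviation from Benford's Law]\label{thm:dim}
\
\begin{enumerate}
\item[(i)] For every $\mu$ without atoms, almost surely
\begin{equation}\label{eq:dim1}
\limsup_{T\to\infty}\frac1{\log T}\sum_{2\le N\le T}\frac1N\,\inf_\sigma\|\nu_N-\eta*\sigma\|\le C_B(1-\dim\mu),
\end{equation}
where the infimum is over probability measures on $\R/\Z$. Consequently
\begin{equation}\label{eq:dim2}
\limsup_{T\to\infty}\frac1{\log T}\sum_{2\le N\le T}\frac{\|\nu_N-\lambda\|}N\le\Delta_B+C_B(1-\dim\mu).
\end{equation}
\item[(ii)] For every $\alpha\in(0,1]$ there is a compactly supported $\mu$ without atoms, with $d(x)=\alpha$ on its support, such that almost surely
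\[
\liminf_{T\to\infty}\frac1{\log T}\sum_{2\le N\le T}\frac{\|\nu_N-\lambda\|}N\ge\Delta_B+c_B(1-\alpha)
\]
and $\limsup_{N\to\infty}\|\nu_N-\lambda\|\ge(1+\Delta_B)/2$.
\end{enumerate}
\end{thm}

\begin{rek}
In base $10$, take any distribution of dimension $1$ without atoms, even a singular one. By \eqref{eq:dim1}, almost surely all leading digit frequencies of the differences are within $0.037$ of Benford's for all $N$ outside a set of logarithmic density zero. Part (ii) with $\alpha=1$ shows that some exceptional set is needed. It also shows that the linear dependence on $1-\dim\mu$ is the right one. We do not determine the best value of $C_B$.
\end{rek}

We prove \eqref{eq:main} in \S\ref{sec:approx}. Theorem \ref{thm:crit} and Corollary \ref{cor:rate} are proved in \S\ref{sec:crit}, and Theorem \ref{thm:dim}(i) in \S\ref{sec:dim}. Appendix \ref{app:sharp} constructs the measures of Theorem \ref{thm:dim}(ii), and Appendix \ref{app:conc} proves \eqref{eq:conc}.

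\section{Proof of Theorem \ref{thm:approx}}\label{sec:approx}

We first express $\bar\nu_N$ through the bin lengths.

\begin{lem}\label{lem:mean}
Let $Y$ have density $N(1-y)^{N-1}$ on $(0,1)$. Then $\bar\nu_N=\E\rho_Y$. For $h\in[\frac1{N+1},\frac1N]$, the laws of $Y$ and $h\zeta$ are within $1/N$ in total variation. Hence, in total variation,
\begin{equation}\label{eq:mean}
\bar\nu_N=\int_0^\infty e^{-t}\rho_{th}\,dt+O(h).
\end{equation}
\end{lem}

\begin{proof}
Write $X_i=Q(U_i)$ with the $U_i$ independent and uniform. The expected number of adjacent pairs of the $U_i$ at $(u,u+y)$ has density $N(N-1)(1-y)^{N-2}$ on $0<u<u+y<1$. Dividing by $N-1$ gives $\bar\nu_N=\E\rho_Y$.

Put $n=1/h$. The relative entropy of $Y$ with respect to $h\zeta$ is
\[
\log\frac Nn-\frac{N-1}N+\frac n{N+1}.
\]
This is convex in $n$, and is at most $N^{-2}$ at $n=N$ and at $n=N+1$. Pinsker's inequality finishes the proof.
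\end{proof}

The measures $\bar\nu_N$ and $\eta*\rho_h$ have no atoms, so it suffices to compare them on an arc $A$ that is open on the left and closed on the right. Fix such an arc. For $x>0$ let $g(x)=1$ if $\log_Bx\bmod1\in A$, and $g(x)=0$ otherwise. All estimates below are uniform in $A$.

\subsection{The periodic case}

For a function $Z$ on an interval $I$, let
\[
\|Z\|_{\var,I}=\sup\Big(\sum_i|Z(x_{i+1})-Z(x_i)|^{3/2}\Big)^{2/3},
\]
the supremum over finite increasing sequences in $I$. This seminorm is subadditive over adjacent intervals. Young's inequality \cite{Yo} states that for continuous $W,Z$ on $I=[s,t]$ with finite seminorms,
\begin{equation}\label{eq:young}
\Big|\int_s^t(W(x)-W(s))\,dZ(x)\Big|\le C\,\|W\|_{\var,I}\|Z\|_{\var,I},
\end{equation}
with $C$ an absolute constant.

\begin{lem}\label{lem:periodic}
Let $\Phi(x)=x+Z(x)$ be continuous and non-decreasing on $\R$. Suppose that $Z$ has period $2$ and that $\|Z\|_{\var,I}\le b$ for every interval $I$ of length $2$. Put $P(u)=\inf\{x:\Phi(x)\ge u\}$. If $k\in C^1(\R)$ is supported in $[1/8,1]$, then for every $s>0$,
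\[
\frac12\int_0^2\!\!\int k(t)\,g\big(s(P(u+t)-P(u))\big)\,dt\,du=\int k(t)g(st)\,dt+O(b^2\|k\|_{C^1}).
\]
\end{lem}

\begin{proof}
We may assume $\|k\|_{C^1}\le1$, and also $b\le1/16$, since the claim is trivial otherwise. As $\Phi(P(u))=u$, we have $|P(u+t)-P(u)-t|\le b$. So the function $y\mapsto g(sy)$ is evaluated only on $[1/16,17/16]$. There it is a constant plus a signed sum of at most $2+2\log_B17$ functions $\mathbf 1_{y>r}$. It is enough to prove the estimate for one of these.

Put $K(y)=\int_y^\infty k$ and $W(x)=Z(x+r)-Z(x)$. The inequality $P(u+t)-P(u)>r$ is equivalent to $u+t>\Phi(P(u)+r)$, that is, to $t>r+W(P(u))$. The map $P$ carries Lebesgue measure to $d\Phi$. By periodicity the double integral is therefore
\[
\int_0^2K(r+W(x))\,d\Phi(x)=2K(r)-k(r)\int_0^2W\,d\Phi+O(b^2),
\]
where we used Taylor's theorem and $|W|\le b$. Periodicity also gives $\int_0^2W\,dx=0$ and $\int_0^2dZ=0$. Thus, by \eqref{eq:young},
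\[
\int_0^2W\,d\Phi=\int_0^2(W(x)-W(0))\,dZ(x)=O(b^2).
\]
Since $K(r)=\int k(t)\mathbf 1_{t>r}\,dt$, the lemma follows.
\end{proof}

\subsection{Flatness of a bin}

For $0<w<w+\ell<1$ and $n\ge0$, define
\[
e_n(w,\ell)=2^{-n}\sum_{i=0}^{2^n-1}a(w+i2^{-n}\ell,\,2^{-n}\ell)^2,\qquad V(w,\ell)=\sum_{n\ge0}2^{-n/3}e_n(w,\ell).
\]
Integrating one term $a^2$ over $w\in(0,1-\ell)$ gives the integral defining $\eps(2^{-n}\ell)$, with a set of measure at most $\ell$ omitted. Hence
\begin{equation}\label{eq:en}
\eps(2^{-n}\ell)-\ell\le\int_0^{1-\ell}e_n(w,\ell)\,dw\le\eps(2^{-n}\ell).
\end{equation}
Rescale $F$ on the bin by setting
\begin{equation}\label{eq:Phi}
\Phi(x)=\frac{F(Q(w)+xL(w,\ell))-w}{\ell},\qquad Z(x)=\Phi(x)-x\qquad(0\le x\le1).
\end{equation}
Then $Z(0)=Z(1)=0$. The next lemma is a standard use of the Faber--Schauder expansion, with nodes at the quantiles.

\begin{lem}\label{lem:flat}
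We have $\|Z\|_{\var,[0,1]}^2\ll V(w,\ell)$.
\end{lem}

\begin{proof}
Put $q(u)=(Q(w+\ell u)-Q(w))/L(w,\ell)$, so that $\Phi(q(u))=u$. Let $\Phi_n$ be the piecewise linear function with nodes $(q(i2^{-n}),i2^{-n})$, $0\le i\le2^n$. Then $\Phi_0(x)=x$ and $|\Phi_n-\Phi|\le2^{-n}$.

The function $\Phi_{n+1}-\Phi_n$ is a sum of $2^n$ tent functions on non-overlapping intervals. The $i$th tent has absolute height $y_i=2^{-n-1}|a(w+i2^{-n}\ell,2^{-n}\ell)|$ and total variation $2y_i$. Any increment of the sum involves at most two tents. Therefore
\[
\|\Phi_{n+1}-\Phi_n\|_{\var,[0,1]}\le4\Big(\sum_iy_i^{3/2}\Big)^{2/3}\le2\cdot2^{-n/3}e_n(w,\ell)^{1/2},
\]
the second step by H\"older's inequality. Sum over $n$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Analyzing one scale}

Write $M(w,\ell)=L(w,\ell)/\ell$. With $a=a(w,\ell)$ we have
\begin{equation}\label{eq:split}
M(w,\ell/2)=(1-a)M(w,\ell),\qquad M(w+\ell/2,\ell/2)=(1+a)M(w,\ell).
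\end{equation}

\begin{lem}\label{lem:scale}
Let $0<H\le1/4$, and let $k\in C^2(\R)$ be supported in $[1/4,1]$ with $\|k\|_{C^2}\le1$. Put
\[
G(m)=\int k(t)g(tHm)\,dt,\qquad \G(\ell)=\int_0^{1-\ell}G(M(w,\ell))\,dw .
\]
Then
\begin{align}
\int k(t)\rho_{tH}(A)\,dt&=2\G(2H)-\G(H)+O\Big(H+\sum_{i\le1}2^{i/3}\eps(2^iH)\Big),\label{eq:scale1}\\
\G(\ell/2)-\G(\ell)&=O(\ell+\eps(\ell))\qquad(0<\ell<1).\label{eq:scale2}
\end{align}
\end{lem}

\begin{proof}
For a strictly increasing function $S$ define
\[
j_S(u)=\int k(t)\,g\big(S(u+tH/2)-S(u-tH/2)\big)\,dt .
\]
Then $|j_S|\le1$, and $j_S(u)$ depends only on the values of $S$ on $[u-H/2,u+H/2]$.

Let $\ell\in\{H,2H\}$ and $0<w<1-\ell$. Let $S_{w,\ell}$ be the function on $\R$ that agrees with $Q$ on $[w,w+\ell]$ and whose graph is symmetric about each of the points $(w,Q(w))$ and $(w+\ell,Q(w+\ell))$. Put
\[
J(w,\ell)=\int_w^{w+\ell}j_{S_{w,\ell}}(u)\,du .
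\]
We evaluate $J$ in two ways.

First, the integrand is even about $w$ and has period $2\ell$, so $J$ is half of its integral over a period. In that integral we may replace $u$ by $u+tH/2$ for each $t$. Extend the function $Z$ of \eqref{eq:Phi} to be odd with period $2$. Then $x+Z(x)$ is continuous and non-decreasing. Outside a countable set, its inverse $P$ satisfies
\[
S_{w,\ell}(w+\ell u)=Q(w)+L(w,\ell)P(u).
\]
Apply Lemma \ref{lem:periodic} with $s=L(w,\ell)$, with $b=3\|Z\|_{\var,[0,1]}$, and with the kernel $(\ell/H)k(t\ell/H)$, which is supported in $[1/8,1]$. By Lemma \ref{lem:flat},
\begin{equation}\label{eq:J1}
J(w,\ell)=\ell\,G(M(w,\ell))+O(\ell\,V(w,\ell)).
\end{equation}

Second, for $H<v<1$ let $S^v$ agree with $Q$ to the left of $v$ and have a graph symmetric about $(v,Q(v))$. Put $D(v)=\int_{v-H/2}^vj_{S^v}(u)\,du$, so that $|D(v)|\le H/2$. Now let $0<w<1-2H$. The integrands of $J(w,2H)$ and $J(w,H)$ coincide on $[w,w+H/2]$. The remaining part of $J(w,H)$ is $D(w+H)$. The integrand of $J(w,2H)$ equals $j_Q$ on $[w+H/2,w+3H/2]$, and the rest of that integral is $D(w+2H)$. Thus
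\begin{equation}\label{eq:J2}
J(w,2H)-J(w,H)=\int_{w+H/2}^{w+3H/2}j_Q(u)\,du+D(w+2H)-D(w+H).
\end{equation}

Divide \eqref{eq:J2} by $H$ and integrate over $w\in(0,1-2H)$. The two integrals of $D$ cancel except on end intervals of length $H$, so they contribute $O(H)$. The right side therefore gives
\[
\int_{H/2}^{1-H/2}j_Q(u)\,du+O(H)=\int k(t)\rho_{tH}(A)\,dt+O(H).
\]
By \eqref{eq:J1} and \eqref{eq:en}, the left side gives the right side of \eqref{eq:scale1}. This proves \eqref{eq:scale1}.

For \eqref{eq:scale2}, write $G(m)=\int m^{-1}k(y/m)g(yH)\,dy$. Differentiating under the integral gives $|G(m)|+m^2|G''(m)|\ll1$. Hence
\[
G((1-a)m)+G((1+a)m)-2G(m)=O(a^2)\qquad(|a|<1),
\]
by Taylor's theorem if $|a|\le1/2$ and by boundedness otherwise. Insert \eqref{eq:split} and integrate over $w\in(0,1-\ell)$.
\end{proof}

\subsection{Summing over scales}

\begin{proof}[Proof of \eqref{eq:main}]
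We may assume $h\le1/4$. Fix a smooth $\chi\ge0$ supported in $[1/4,1]$ with $\sum_{j\in\Z}\chi(2^{-j}t)=1$ for all $t>0$. Put
\[
k_j(t)=2^je^{-2^jt}\chi(t),\qquad H_j=2^jh,\qquad v_j=\min(2^j,8^{-j}).
\]
Then $\|k_j\|_{C^2}\ll v_j$. Let $\G_j$ be the function $\G$ formed from $k_j$ and $H_j$. By \eqref{eq:mean} and the definition of $\rho_h$,
\[
\bar\nu_N(A)=\sum_j\int k_j(t)\rho_{tH_j}(A)\,dt+O(h),\qquad (1-h)\,(\eta*\rho_h)(A)=\sum_j\G_j(h).
\]
In both sums the terms with $H_j>1/4$ contribute $O(h)$.

For each remaining $j$ apply \eqref{eq:scale1}. Then use \eqref{eq:scale2} repeatedly to replace both $\G_j(H_{j+1})$ and $\G_j(H_j)$ by $\G_j(H_0)=\G_j(h)$. The $j$th terms of the two sums differ by at most a constant times
\[
v_j\Big(H_j+\sum_{i\le j+1}2^{(i-j)/3}\eps(H_i)+\sum_{\min(j,0)<i\le\max(j+1,0)}\big(H_i+\eps(H_i)\big)\Big).
\]
Sum over $j$. From the first inner sum, $\eps(H_i)$ receives the coefficient $\sum_{j\ge i-1}v_j2^{(i-j)/3}\ll\omega_i$. From the second, $H_i+\eps(H_i)$ receives at most $\sum_{j<i}v_j\ll2^i$ if $i\le0$, and at most $\sum_{j\ge i-1}v_j\ll8^{-i}$ if $i>0$. Finally $\sum_jv_jH_j+\sum_i\omega_iH_i\ll h$. The total is $O(R(h))$.
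\end{proof}

\section{Proofs of Theorem \ref{thm:crit} and Corollary \ref{cor:rate}}\label{sec:crit}

We use Wiener's Tauberian theorem \cite[Theorem 9.7]{Ru} in multiplicative form. Let $\phi$ be bounded and measurable on $(0,\infty)$. Let $k\in L^1(0,\infty)$ satisfy $\int k(t)t^{i\theta}dt\ne0$ for all real $\theta$. If $\int k(t)\phi(th)\,dt\to0$ as $h\to0$, then the same holds with any function in $L^1(0,\infty)$ in place of $k$.

\begin{proof}[Proof of Theorem \ref{thm:crit}]
By \eqref{eq:conc}, the differences are almost surely Benford if and only if $\widehat{\bar\nu_N}(m)\to0$ for every integer $m\ne0$.

(i) Put $\phi(y)=\widehat{\rho_y}(m)$. By \eqref{eq:mean}, $\widehat{\bar\nu_N}(m)\to0$ if and only if $\int e^{-t}\phi(th)\,dt\to0$ as $h\to0$. The kernels $e^{-t}$ and $\mathbf 1_{(0,1)}(t)$ have transforms $\Gamma(1+i\theta)$ and $1/(1+i\theta)$, and neither vanishes. So the condition is equivalent to $\int_0^1\phi(th)\,dt\to0$, as claimed.

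(ii) Dominated convergence gives $R(h)\to0$. Apply \eqref{eq:main} with $N=\lfloor1/h\rfloor$. It shows that $\bar\nu_N\to\lambda$ if and only if $\eta*\rho_h\to\lambda$. By \eqref{eq:etahat} this is equivalent to $\rho_h\to\lambda$.

(iii) For $\mu$-almost every $x$ we have $F'(x)=f(x)\in(0,\infty)$. Hence $Q'(u)=1/f(Q(u))\in(0,\infty)$ for almost every $u$. At such $u$ we have $a(u,h)\to0$ and $L(u,h)/h\to1/f(Q(u))$. Therefore $\eps(h)\to0$, and $\rho_h*\delta_{-\log_Bh}\to\sigma_f$ weakly. Since $\eta$ has a continuous density, convolution with $\eta$ turns this into convergence in norm. Theorem \ref{thm:approx} with $h=1/N$ gives the first limit. The second follows from rotation invariance of the norm and \eqref{eq:mix}. The last statement follows from \eqref{eq:etahat}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
On $[u,u+h]$ the oscillation of $\log Q'$ is at most $\gamma h/\min(u,1-u-h)$. This also bounds the absolute logarithm of the ratio of the lengths of the two half bins, which is $|\log\frac{1+a}{1-a}|\ge|a|$. Thus
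\[
\eps(h)\le2\int_0^\infty\min(1,\gamma h/u)^2\,du=4\gamma h,
\]
and so $R(h)\ll\gamma h$. Now apply \eqref{eq:main} and \eqref{eq:mix}.

If $f$ is log-concave, then $I=f\circ Q=1/Q'$ has the non-increasing derivative $(\log f)'\circ Q$. So $I$ is positive and concave on $(0,1)$, which forces $-1/(1-u)\le I'/I\le1/u$.
\end{proof}

\begin{exa}[Densities]
Let $f(x)=1/(x\log B)$ on $[1,B]$. Then $\log_Bf(Q(u))=-u-\log_B\log B$, so $\sigma_f=\lambda$ and the differences are Benford. This supplies the example lacking in \cite[Remark 1.6]{MN}.

On the other hand, suppose that $f'(x_0)=0<f(x_0)$ at some point. The $\sigma_f$-measure of the arc of length $\delta$ centered at $-\log_Bf(x_0)$, divided by $\delta$, then tends to infinity as $\delta\to0$. So the differences are Benford in no base. This covers every compactly supported density that is differentiable on all of $\R$.

For the Pareto density $\kappa x^{-\kappa-1}$ on $[1,\infty)$ and $\tau=2\pi/\log B$, we find $|\widehat{\sigma_f}(1)|=|1-i\tau(1+1/\kappa)|^{-1}\ne0$. The oscillation discussed in \cite{MN} is thus asymptotically a rotation, at a fixed positive distance from Benford's Law.
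\end{exa}

\begin{exa}[Self-Similar Distributions]
Let $\varphi_j(x)=r_jx+b_j$, for $1\le j\le n$ with $n\ge2$ and $r_j>0$, map $(0,1)$ onto disjoint subintervals of $(0,1)$, listed from left to right. Let $p_j>0$ sum to $1$, and let $\mu$ be the probability measure with $\mu=\sum p_j\,\mu\circ\varphi_j^{-1}$. It has no atoms. Assume that there are no $\theta\in\R$ and $\tau\in(2\pi/\log B)\Z\setminus\{0\}$ with
\begin{equation}\label{eq:res}
r_j^{i\tau}=p_j^{i\theta}\quad\text{for all }j .
\end{equation}
We show that the differences are Benford base $B$.

Fix $\tau=2\pi m/\log B\ne0$ and put $\phi(y)=\widehat{\rho_y}(m)$. We have $Q(p_1+\dots+p_{j-1}+p_ju)=r_jQ(u)+b_j$ for $0<u<1$. Discarding the bins that meet two pieces gives
\[
\phi(y)=\sum_jp_jr_j^{i\tau}\phi(y/p_j)+O_\mu(y).
\]
Hence $\int k(t)\phi(th)\,dt\to0$ for $k(t)=e^{-t}-\sum_jp_j^2r_j^{i\tau}e^{-p_jt}$. The transform of this kernel is
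\[
\Gamma(1+i\theta)\Big(1-\sum_jp_j\,r_j^{i\tau}p_j^{-i\theta}\Big),
\]
which vanishes only if \eqref{eq:res} holds. Wiener's theorem now verifies the condition of Theorem \ref{thm:crit}(i).

Take $(r_1,r_2,r_3)=(1/2,1/3,1/6)$ and $p_j=1/3$. Then \eqref{eq:res} forces $2^{i\tau}=3^{i\tau}=1$, so $\tau=0$. For every base $B$, the differences of this distribution are almost surely Benford. No density has this property, because $|\widehat{\sigma_f}(1)|\to1$ as $B\to\infty$.
\end{exa}

\section{Proof of Theorem \ref{thm:dim}(i)}\label{sec:dim}

It remains to bound the imbalances by the dimension. We use a square root supermartingale, as in Kakutani's theorem on product measures \cite{Ka}.

\begin{lem}\label{lem:dim}
For every $\mu$ without atoms,
\[
\limsup_{T\to\infty}\frac1{\log T}\int_{1/T}^1\eps(h)\,\frac{dh}h\le4(1-\dim\mu).
\]
\end{lem}

\begin{proof}
Fix $0<w<w+H<1$, and let $U$ be uniform on $[w,w+H)$. Divide this interval into $2^n$ equal parts, and let $w_n$ be the left endpoint of the part containing $U$. Put
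\[
M_n=M(w_n,2^{-n}H),\qquad a_n=a(w_n,2^{-n}H).
\]
Then $\E a_n^2=e_n(w,H)$. By \eqref{eq:split}, given $w_n$ the variable $M_{n+1}$ equals $(1\pm a_n)M_n$, each with probability $1/2$. Since $\frac12(\sqrt{1+a}+\sqrt{1-a})\le e^{-a^2/8}$, the sequence
\[
M_n^{1/2}\exp\Big(\frac18\sum_{l<n}a_l^2\Big)
\]
is a non-negative supermartingale. It is therefore bounded almost surely. In this paragraph and the next the implied constants may depend on $\mu$, $w$, $H$, $U$ and $\alpha$, but not on $n$. We obtain
\begin{equation}\label{eq:mart}
\sum_{l<n}a_l^2\le-4\log M_n+O(1).
\end{equation}

Let $x=Q(U)$ and $0<\alpha<d(x)$. Then $\mu([x-r,x+r])\ll r^\alpha$ for all $r>0$. The bin $[Q(w_n),Q(w_n+2^{-n}H)]$ contains $x$ and has mass $2^{-n}H$, so its length is $\gg2^{-n/\alpha}$. This gives $-\log M_n\le n(1/\alpha-1)\log2+O(1)$. Let $\alpha\uparrow d=d(x)$ and use \eqref{eq:mart} together with $a_l^2\le1$:
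\[
\limsup_{n\to\infty}\frac1n\sum_{l<n}a_l^2\le\min\big(1,\,4(1/d-1)\log2\big)\le(1+4\log2)(1-d)\le4(1-d).
\]
For the middle step, bound the minimum by the average of its two entries with weights $1-d$ and $d$. When $d=0$ the final bound is trivial.

Take expectations and integrate over $w\in(0,1-H)$, using Fatou's lemma for the upper limit of bounded functions. Since $Q$ carries Lebesgue measure to $\mu$, \eqref{eq:en} yields
\[
\limsup_{n\to\infty}\frac1n\sum_{l<n}\eps(2^{-l}H)\le4(1-\dim\mu)+H .
\]
The left side does not change when $H$ is halved, so the term $H$ on the right may be dropped. Integrating over $H\in[1/2,1)$ against $dH/H$, again with Fatou's lemma, proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dim}(i)]
Since \eqref{eq:main} holds for every $h\in[\frac1{N+1},\frac1N]$,
\[
\frac1N\inf_\sigma\|\bar\nu_N-\eta*\sigma\|\ll\int_{1/(N+1)}^{1/N}R(h)\,\frac{dh}h .
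\]
As $0\le\eps\le1$, replacing $\eps(h)$ by $\eps(2^ih)$ changes $\int_{1/T}^1\eps(h)\,dh/h$ by at most $|i|\log2$. Also $\sum_i(1+|i|)\omega_i<\infty$. Summing over $N$ therefore gives
\[
\sum_{2\le N\le T}\frac1N\inf_\sigma\|\bar\nu_N-\eta*\sigma\|\ll1+\int_{1/T}^1\eps(h)\,\frac{dh}h .
\]
Lemma \ref{lem:dim} and \eqref{eq:conc} give \eqref{eq:dim1}. Then \eqref{eq:dim2} follows from \eqref{eq:mix}.
\end{proof}

\appendix

\section{Proof of Theorem \ref{thm:dim}(ii)}\label{app:sharp}

We construct a measure that is uniform over some long ranges of scales. Over the remaining ranges it is a thin Cantor measure whose ratio is an integer power of $B$.

Fix an integer power $q_0\ge4$ of $B$ with $-\log_B(1-2/q_0)\le(1-\Delta_B)/2$. Given $\alpha\in(0,1]$, let $q$ be the least of $q_0,q_0^2,\dots$ with $\log_2q>1/\alpha$, and put
\[
p=\frac{1/\alpha-1}{\log_2q-1}\in[0,1).
\]
Since $\log_2q\le1/\alpha+\log_2q_0$, we have $p\ge(1-\alpha)/\log_2q_0$.

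Form a sequence $c_0,c_1,\dots$ by listing, for $k=1,2,\dots$ in turn, $\lceil(1-p)k\rceil$ terms equal to $1/2$ followed by $\lceil pk+\sqrt k\,\rceil$ terms equal to $1/q$. The lengths of both kinds of run tend to infinity, and the terms $1/q$ have density $p$. Put $\ell_0=1$ and $\ell_{n+1}=c_n\ell_n$. Let $\mu$ be the law of $\sum_{s\ge0}\xi_s(\ell_s-\ell_{s+1})$, where the $\xi_s$ are independent fair bits. If $u=\sum\xi_s2^{-s-1}$ is not a dyadic rational, then $Q(u)$ is given by the same sum.

For each $n$, the measure $\mu$ is carried by $2^n$ non-overlapping intervals of length $\ell_n$ and mass $2^{-n}$. For $x$ in the support and $\ell_{n+1}\le r<\ell_n$, this gives
\[
2^{-n-1}\le\mu([x-r,x+r])\le3\cdot2^{-n}.
\]
Also $-n^{-1}\log_2\ell_n\to1-p+p\log_2q=1/\alpha$. Thus $\mu$ has no atoms and $d(x)=\alpha$ on its support.

Fix $m\ge1$, let $n=\lfloor\log_2N\rfloor\ge2m$, and suppose that $c_s$ is constant for $|s-n|\le2m$. By Lemma \ref{lem:mean}, $\bar\nu_N$ is the law of $\log_BL(U,Y)\bmod1$, where given $Y$ the variable $U$ is uniform on $(0,1-Y)$. With probability $1-O(2^{-m})$, we have $2^{-n-m}\le Y\le2^{-n+m}$, and $U$ and $U+Y$ have the same binary digits $\xi_s$ for all $s<n-2m$. We work on this event.

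Suppose the constant value is $1/2$. Then $\ell_s-\ell_{s+1}=2^n\ell_n2^{-s-1}$ for $|s-n|\le2m$, and so
\[
L(U,Y)=2^n\ell_n\big(Y+O(2^{-n-2m})\big)=2^n\ell_nY\big(1+O(2^{-m})\big).
\]
By Lemma \ref{lem:mean} and the boundedness of the density of $\eta$, the measure $\bar\nu_N$ is within $O(2^{-m})$ of a rotation of $\eta$. Hence $\|\bar\nu_N-\lambda\|\ge\Delta_B-O(2^{-m})$.

Suppose the constant value is $1/q$. The first index $s$ at which the digits of $U$ and $U+Y$ differ satisfies $n-2m\le s\le n+m$. Then $(1-2/q)\ell_s\le L(U,Y)\le\ell_s$, and $\ell_s/\ell_n$ is an integer power of $B$. So $\bar\nu_N$ gives mass $1-O(2^{-m})$ to an arc of length at most $(1-\Delta_B)/2$. Hence $\|\bar\nu_N-\lambda\|\ge(1+\Delta_B)/2-O(2^{-m})$.

For each $m$, both cases occur for infinitely many $n$. The corresponding sets of $N$ have logarithmic densities $1-p$ and $p$. Letting $m\to\infty$ and using \eqref{eq:conc} proves both assertions, with $c_B=(1-\Delta_B)/(2\log_2q_0)$. \hfill$\Box$

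\section{Analyzing all arcs simultaneously}\label{app:conc}

We prove \eqref{eq:conc}. Moving one sample point destroys at most three differences and creates at most three. It therefore changes $\nu_N(A)$ by at most $3/(N-1)\le6/N$. The bounded differences inequality \cite{Mc} states that if changing any one of $N$ independent variables changes a function of them by at most $c$, then the function deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(Nc^2))$. Thus for each arc $A$,
\[
\mathrm{Prob}\big(|\nu_N(A)-\bar\nu_N(A)|>t\big)\le2e^{-Nt^2/18}.
\]

The measure $\bar\nu_N$ has no atoms, because $X_1-X_2$ has none. Divide the circle into $N$ arcs of $\bar\nu_N$-measure $1/N$. At most $N^2$ arcs are unions of these. Every arc lies between two such unions, the smaller possibly empty, whose measures differ by at most $2/N$. Hence
\[
\mathrm{Prob}\big(\|\nu_N-\bar\nu_N\|>t+2/N\big)\le2N^2e^{-Nt^2/18}.
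\]
Take $t=9\sqrt{(\log N)/N}$ and apply the Borel--Cantelli lemma. \hfill$\Box$

\end{document}
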